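# Regularity of Level Lines in the Relaxed Euler's Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler's elastica model is designed to produce images with smooth level lines. However, its energy controls only the mean square of their curvature, and level lines that touch need not satisfy the Euler–Lagrange equation. In this paper, we prove interior regularity for the planar model in its $L^1$-relaxed form. The results hold for every Fréchet stationary point, and hence every local minimizer, in denoising and inpainting with bounded data and for forward operators bounded from $L^1$ to $L^2$. We show that every level set is locally bounded by finitely many ordered graphs, which may touch or partly coincide, and that their curvature has an explicit bound independent of the grey level. Moreover, for almost every grey level these graphs are of class $C^{2,1/13}$. The proof rests on a maximum principle for elastic curves in contact which does not depend on their number or their weights. Finally, for the periodic model with $L^1$ fidelity, to which the same theorem applies, we show that the curvatures of level lines of global minimizers have no uniform modulus of continuity.

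**Key words.** Euler's elastica model, relaxation, level lines, stationary point, maximum principle, regularity

**AMS subject classifications.** 49N60, 49J40, 49J45, 68U10

## 1. Introduction.

This paper concerns the solutions of Euler's elastica model

$$\min_u \int_\Omega \left(a+b\left|\nabla\cdot\frac{\nabla u}{|\nabla u|}\right|^2\right)|\nabla u|\,dxdy+\frac\lambda2\int_\Omega(\mathcal Ku-u_0)^2\,dxdy, \tag{1.1}$$

where $a,b,\lambda>0$, $u_0$ is the observed image and $\mathcal K$ is a linear operator. The set $\Omega$ is either a bounded domain in $\mathbb R^2$ or, for periodic boundary conditions, the torus $\mathbb R^2/(L\mathbb Z)^2$. By the coarea formula, the first term is the integral over all grey levels of the elastic energy $\int(a+b\kappa^2)\,ds$ of the level lines of $u$.

The model goes back to Masnou and Morel [16] and to Chan, Kang and Shen [19], who derived its Euler–Lagrange equation for smooth images with nonvanishing gradient. Many numerical approaches are available; see, e.g., [3, 8, 13, 20, 21]. He, Wang and Chen [15] replaced $\nabla u/|\nabla u|$ by a field $p$ with square integrable divergence, as in [13], and studied the stationary points of the discretized problem by smoothing and penalization. Their work leads to the question addressed here: what does stationarity imply about the image in the continuous model? In particular, are its level lines smooth?

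For the total variation model ($b=0$) with bounded data, the level lines of minimizers have uniformly bounded curvature [1]. For $b>0$, the energy is not lower semicontinuous and has to be relaxed [2, 4, 5]. Masnou and Nardi [17] proved that almost every level line of a function with finite relaxed energy is covered by $W^{2,2}$ curves. This holds for every such function, and we know of no result that improves it for minimizers of (1.1).

The obstruction is the lack of a comparison principle for fourth order equations. Level lines cannot be optimized separately, and they may press on each other. Regularity is known for one elastic curve or plate against prescribed obstacles [6, 7, 11, 12], and for a fixed number of second order membranes [18]. In (1.1) there is a continuum of curves, the obstacles are themselves unknown, and an edge of high contrast can exert an arbitrarily large force per unit contrast on a faint one.

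Our contributions are as follows. The first two concern stationary points of the relaxed model, defined in section 2, in the cases listed in Lemma 2.2.

- We prove that near each interior point $z$, every level set is bounded by finitely many ordered graphs of bounded curvature (Theorem 4.5). For denoising and inpainting with $0\le u_0\le1$, the bound is
$$|\kappa|\le C\max\left\{\frac{\lambda|\Omega|}{b},\ \frac1{\operatorname{dist}(z,\partial\Omega)}\right\}, \tag{1.2}$$
where $C$ is an absolute constant and the distance is replaced by $L/2$ on the torus. The graphs may partly coincide, so the cusps found in [4] are not excluded.
- We prove that for almost every grey level the curvature of these graphs is Hölder continuous with exponent $1/13$. We also show that, locally and up to sign, the direction of the gradient extends to a $C^{0,1/2}$ field with bounded divergence (Corollary 4.6).
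- The same results hold with an $L^1$ fidelity term. For that model on a torus, we show that the uniform $C^{1,1}$ estimate cannot be improved to any uniform modulus of continuity of the curvature, even for global minimizers (Theorem 5.2).

Several ingredients are borrowed. The penalized approximation is in the spirit of the selection principle of [10]. The ordering of second derivatives at contact points is classical in fourth order obstacle problems [6, 7]. Weighting the curvature by a function of the slope is a form of Bernstein's method, as in [14]. What is new is that these devices can be combined into estimates independent of the number and the weights of the curves.

The rest of the paper is arranged as follows. Section 2 defines the relaxed model and discretizes the grey levels. Section 3 derives optimality conditions for the resulting curves. Section 4 proves the curvature estimates and the regularity theorem. Section 5 gives the example.

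## 2. Relaxation and discretization of grey levels.

We write $\|\cdot\|_p$ for the $L^p$ norm. Let $d(z)=\operatorname{dist}(z,\partial\Omega)$, with $d(z)=L/2$ on the torus. In both cases $\pi d(z)^2\le|\Omega|$.

For $u\in C^2(\Omega)\cap L^1(\Omega)$, let $F(u)$ be the first term of (1.1), with integrand zero where $\nabla u=0$. Its relaxation is

$$\bar F(u)=\inf\Big\{\liminf_{n\to\infty}F(u_n):\ u_n\in C^2(\Omega)\cap L^1(\Omega),\ \|u_n-u\|_1\to0\Big\}.$$

It is lower semicontinuous on $L^1(\Omega)$, and $\bar F(u)\ge a|Du|(\Omega)$. The relaxed model is

$$\min_{u\in L^1(\Omega)}J(u),\quad\text{where } J(u)=\bar F(u)+\frac\lambda2\|\mathcal Ku-u_0\|_2^2. \tag{2.1}$$

We call $u$ a *stationary point* of (2.1) if $J(u)<\infty$ and $J(v)\ge J(u)-o(\|v-u\|_1)$ as $v\to u$ in $L^1$. This is stationarity in the Fréchet sense, and it holds at every local minimizer.

For $\Lambda>0$, we call $u$ *$\Lambda$-minimal* if $\bar F(u)<\infty$ and there is $\delta_0>0$ such that

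$$\bar F(u)\le\bar F(v)+\Lambda\|v-u\|_1\quad\text{whenever }\|v-u\|_1\le\delta_0. \tag{2.2}$$

A *regular set* is an open set $E\subseteq\Omega$ with $C^2$ boundary in $\Omega$. Equivalently, $E=\{\xi>0\}$, where $\xi\in C^2(\Omega)$ has $0$ as a regular value. Boundaries are always taken in $\Omega$, and we put $W(E)=\int_{\partial E}(a+b\kappa^2)\,ds$. A *step image* and its energy are

$$v=t_0+\sum_{j=1}^Nm_j\chi_{E_j},\qquad G(v)=\sum_{j=1}^Nm_jW(E_j), \tag{2.3}$$

where the weights $m_j$ are positive and $E_1\supseteq\dots\supseteq E_N$ are regular sets with pairwise disjoint boundaries. We put $t_j=t_0+m_1+\dots+m_j$.

**Lemma 2.1.** *Every step image satisfies $\bar F(v)\le G(v)$. If $\bar F(u)<\infty$, there are step images $v_n\to u$ in $L^1$ with $G(v_n)\to\bar F(u)$ and with largest weight tending to zero. Moreover, if $\varphi$ and $\mathrm{id}-\varphi$ are nondecreasing functions on $\mathbb R$, then*

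$$\bar F(\varphi(u))+\bar F(u-\varphi(u))\le\bar F(u). \tag{2.4}$$

*Proof.* Let $G(v)<\infty$, $E_j=\{\xi_j>0\}$ and $\eta>0$. Take a smooth locally finite partition of unity $\{\psi_l\}$ with compact supports, and let $e=\sum_l\delta_l\psi_l$ with $\delta_l>0$. Each localized energy $\int_{\{\xi=0\}}\psi_l(a+b\kappa^2)\,ds$ is continuous at $\xi_j$ under $C^2$ perturbations near $\operatorname{supp}\psi_l$. Hence, for sufficiently small $\delta_l$, the sets $\{\xi_j>se\}$, $0\le s\le1$, are regular with energy at most $W(E_j)+\eta$. We may also arrange that the layers $\{0\le\xi_j\le e\}$ are disjoint and have area at most $\eta$.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. By the coarea formula,

$$F\Big(t_0+\sum_jm_jS(\xi_j/e)\Big)=\sum_jm_j\int_0^1S'(s)\,W(\{\xi_j>se\})\,ds\le G(v)+\eta\sum_jm_j.$$

Letting $\eta\downarrow0$ gives $\bar F(v)\le G(v)$.

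Next let $w\in C^2\cap L^1$ with $F(w)<\infty$. By Sard's theorem,

$$v_\vartheta=-nh+h\sum_{j=-n}^{n-1}\chi_{\{w>(j+\vartheta)h\}}$$

is a step image for almost every $\vartheta\in(0,1)$. The coarea formula gives $\int_0^1G(v_\vartheta)\,d\vartheta\le F(w)$, and $v_\vartheta\to w$ in $L^1$, uniformly in $\vartheta$, as $h\to0$ and $nh\to\infty$. A diagonal argument gives $v_n\to u$ with $\limsup G(v_n)\le\bar F(u)$. The reverse inequality follows from the first assertion and lower semicontinuity.

Finally, $\varphi(v_n)$ and $v_n-\varphi(v_n)$ are step images built on the sets of $v_n$, after zero weights are omitted. Their weights add up to those of $v_n$, so their energies add up to $G(v_n)$. Passing to the limit yields (2.4). ∎

**Lemma 2.2.** *A function $u$ is $\Lambda$-minimal in each of the following cases.*

(a) *$u$ is a stationary point of (2.1), $\mathcal Ku=\chi_{\Omega_0}u$ with $|\Omega_0|>0$, $0\le u_0\le1$, and $\Lambda=2\lambda$.*

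(b) *$u$ is a stationary point of (2.1), $\mathcal K:L^1\to L^2$ is bounded, $u_0\in L^2$, and $\Lambda>\lambda\|\mathcal K\|\|u_0\|_2$.*

(c) *$u$ is a local minimizer, with finite energy, of $\bar F(u)+\Lambda\|u-u_0\|_1$, where $u_0\in L^1$.*

Case (a) covers denoising and inpainting. Case (b) covers blurring by an $L^2$ kernel.

*Proof.* (a) Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$ and $e=u-\Pi u$. Since $(u-u_0)e\ge e^2$, (2.4) gives, for small $\tau>0$,

$$J(u-\tau e)\le J(u)-\tau\Big(a|De|(\Omega)+\lambda\int_{\Omega_0}e^2\Big)+O(\tau^2).$$

By stationarity, $e$ is constant and vanishes on $\Omega_0$. Thus $0\le u\le1$. For $v$ close to $u$ we now have $\|\Pi v-u\|_1\le\|v-u\|_1$ and $J(\Pi v)\ge J(u)-\lambda\|v-u\|_1$. The fidelity terms of $\Pi v$ and $u$ differ by at most $\lambda\|v-u\|_1$, and $\bar F(\Pi v)\le\bar F(v)$. This proves (2.2).

(b) Comparison with $(1-\tau)u$ gives $\langle\mathcal Ku-u_0,\mathcal Ku\rangle\le0$, so $\|\mathcal Ku-u_0\|_2\le\|u_0\|_2$. The fidelity term is therefore differentiable on $L^1$ at $u$, with derivative of norm less than $\Lambda$. This gives (2.2).

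(c) This follows from the triangle inequality. ∎

Until the end of section 4, $u$ is a fixed $\Lambda$-minimal function. For a large integer $k$, Lemma 2.1 provides a step image $v$ with weights at most $1/k$ such that $\|v-u\|_1\le\delta_0$ and $G(v)+2\Lambda\|v-u\|_1\le\bar F(u)+1/k$. Keeping its numbers $t_0$ and $N$, we consider the penalty problem

$$\begin{aligned}&\inf_v\ G(v)+2\Lambda\|v-u\|_1\\&\ \text{s.t. }v\text{ is a step image with base value }t_0\text{ and at most }N\text{ terms},\\&\qquad m_j\le1/k\ \text{ for all }j,\qquad\|v-u\|_1\le\delta_0.\end{aligned} \tag{2.5}$$

The infimum need not be attained, since boundaries may come into contact.

**Lemma 2.3.** *For all large $k$, problem (2.5) has a minimizing sequence $v^n=t_0+\sum_jm_j\chi_{E_j^n}$ whose weights do not depend on $n$ and which satisfies*

$$\|v^n-u\|_1\le\frac2{k\Lambda}\le\frac{\delta_0}2,\qquad G(v^n)\le\bar F(u)+1,\qquad W(E_j^n)\le3\Lambda|\Omega|\ \text{ for all }j. \tag{2.6}$$

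*Proof.* By Lemma 2.1 and (2.2), the objective is at least $\bar F(u)+\Lambda\|v-u\|_1$ on the feasible set. Its infimum is at most $\bar F(u)+1/k$. Hence every minimizing sequence eventually satisfies the first two bounds.

Pass to a subsequence whose weights converge. Replace each weight by its limit and omit the terms with limit zero. The image changes by $o(1)$ uniformly. The energy increases by at most $o(1)$, because $W(E_j^n)$ is bounded when the limiting weight is positive. So the sequence is still minimizing.

Fix $j$ and $0<\tau<\min\{m_j,\delta_0/(2|\Omega|)\}$. The image $v^n-\tau\chi_{E_j^n}$ is feasible, and its objective value exceeds that of $v^n$ by at most $\tau(2\Lambda|\Omega|-W(E_j^n))$. Therefore $\limsup_nW(E_j^n)\le2\Lambda|\Omega|$. ∎

## 3. Local structure and optimality conditions.

In this section, we first show that the boundaries in Lemma 2.3 are ordered graphs at a scale independent of $k$. We then derive optimality conditions for their limits.

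### 3.1. Reduction to ordered graphs.

Fix $z_0\in\Omega$ and let

$$r=c_0\min\left\{\frac b{\Lambda|\Omega|},\ d(z_0)\right\},$$

where $c_0$ is a small absolute constant. We take $z_0$ as the origin and $r$ as the unit of length, and we multiply the objective of (2.5) by $r/b$. Then $\Omega$ contains the disc of radius $1/c_0$, and (2.6) gives

$$\int_{\partial E_j^n}(\alpha+\kappa^2)\,ds\le3c_0,\qquad\text{where }\alpha=ar^2/b. \tag{3.1}$$

The coefficient of the $L^1$ term becomes $2\Lambda r^3/b\le2c_0^3/\pi\le1$.

**Lemma 3.1.** *Let $c_0$ be sufficiently small. After passing to subsequences in $n$ and $k$, there is a single Cartesian frame in which every point of $\partial E_j^n\cap[-2,2]^2$ lies on an arc of $\partial E_j^n$ that is a graph over $I=[-2,2]$ with slope at most $1/10$ in absolute value.*

*Proof.* Put $l=c_0^{-1/2}$ and $\beta=2c_0^{1/4}$. From any boundary point in the disc of radius $3$, follow the boundary for a length $l$ in both directions. The arc stays in a compact subset of $\Omega$. It does not close up, since a closed planar curve of length at most $2l$ has $\int\kappa^2\,ds\ge2\pi^2/l>3c_0$. By (3.1), its tangent differs from the tangent at its midpoint by an angle of at most $\sqrt{3c_0l}\le\beta$.

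For given $k$ and $n$, choose one such arc, if there is any, and make it horizontal at its midpoint. Over $|x|\le l/2$ it is a graph with $|y|\le3+l\beta$. Suppose that another arc makes an angle of at least $10\beta$ with the horizontal at its midpoint. Its two points at arclength $l/4$ from the midpoint then have heights at least $2l\beta-3$ and at most $3-2l\beta$. Since $l\beta$ is large, the two arcs cross transversally. This is impossible for disjoint embedded boundaries.

Hence all tangents are within $11\beta$ of one direction. We pass to subsequences, first in $n$ and then in $k$, along which this direction converges. ∎

We call these graphs *strands*. Distinct strands are disjoint and each has length at least $4$. Thus $\alpha\le1$ by (3.1), unless there are no strands. Each strand receives the weight of the set that it bounds. By (2.6), each set has at most

$$N_0=\Lambda|\Omega|/(ar) \tag{3.2}$$

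strands, and the total weight of all strands is at most $(\bar F(u)+1)/(ar)$. These two expressions are in the original units.

Fix $k$ and write the strands as $f_1^n<\dots<f_q^n$. Along a subsequence, $q$ is constant, as are the weights $\mu_i$ and the values of $v^n$ on the two sides of each strand. Moreover, $f_i^n\to f_i$ weakly in $H^2(I)$ and strongly in $C^1(I)$. We call the weighted family

$$f_1\le\dots\le f_q,\qquad|f_i'|\le1/10,$$

a *stack*. A *cluster* at $(x_0,y_0)\in(-2,2)^2$ is a nonempty set of the form $\{i:f_i(x_0)=y_0\}$. It consists of consecutive indices, and its members have the same slope at $x_0$.

### 3.2. Optimality conditions.

For a graph $f$, let $\theta=\arctan f'$, $\kappa=f''\cos^3\theta$ and $\partial_s=\cos\theta\,\partial_x$. Put $A(p)=(1+p^2)^{-5/2}$. The energy of the graph is

$$\mathcal E(f)=\int_I\Big(A(f')(f'')^2+\alpha\sqrt{1+(f')^2}\Big)dx.$$

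Its derivative is

$$\mathcal E'(f)\phi=\int_I(2M\phi''+T\phi')\,dx,\qquad M=A(f')f''=\kappa\cos^2\theta,\quad T=(\alpha-5\kappa^2)\sin\theta. \tag{3.3}$$

We denote the corresponding distribution by $\mathcal Lf=2M''-T'$. A subscript $i$ refers to the graph $f_i$.

**Lemma 3.2.** *Let $\phi_i\in H^2(I)$ have compact support in $\{x\in(-2,2):|f_i(x)|<2\}$, and assume that $f_1+\phi_1\le\dots\le f_q+\phi_q$. Then*

$$\sum_i\mu_i\big(\mathcal E'(f_i)\phi_i+\|\phi_i\|_1\big)\ge0. \tag{3.4}$$

*Proof.* The left side is additive when $\phi$ is split by a nonnegative partition of unity in $x$ and then by clusters. We may therefore assume that $\phi_i=0$ for $i$ outside one cluster $\mathcal C$, and that $\phi$ is supported in the interior of a short interval $I'$. We may also assume that, over $I'$, the graphs of $\mathcal C$ lie strictly between the top and bottom of a closed rectangle in $(-2,2)^2$ which the other graphs do not meet. For small $\epsilon>0$, the functions $g_i=f_i+\epsilon\phi_i$, $i\in\mathcal C$, are ordered and have the same property.

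Mollify all $g_i$ with a common nonnegative kernel and add $i/n$. This gives smooth, strictly ordered functions $g_i^n\to g_i$ in $H^2(I')$. Let $0\le\eta\le1$ be a smooth cutoff supported inside $I'$ and equal to $1$ near $\operatorname{supp}\phi$. The functions

$$\tilde f_i^n=(1-\eta)f_i^n+\eta g_i^n,\qquad i\in\mathcal C,$$

are $C^2$ and strictly ordered. For large $n$, moving the strands $f_i^n$ to $\tilde f_i^n$ turns $v^n$ into a step image $\tilde v^n$ with the same weights, and

$$\|\tilde v^n-v^n\|_1\le\sum_i\mu_i\|\tilde f_i^n-f_i^n\|_1=\epsilon\sum_i\mu_i\|\phi_i\|_1+o(1).$$

By (2.6), $\tilde v^n$ is feasible for (2.5) when $\epsilon$ is small.

Write $(f_i^n)''=f_i''+e_i^n$, where $e_i^n\rightharpoonup0$ in $L^2$. Then $(\tilde f_i^n)''=g_i''+(1-\eta)e_i^n+o(1)$ in $L^2$. The first derivatives converge uniformly, and $g_i'=f_i'$ wherever $\eta\ne1$. Hence

$$\mathcal E(\tilde f_i^n)-\mathcal E(f_i^n)=\mathcal E(g_i)-\mathcal E(f_i)-\int_IA(f_i')\big(1-(1-\eta)^2\big)(e_i^n)^2dx+o(1).$$

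Since $v^n$ is minimizing, it follows that $\sum_i\mu_i(\mathcal E(g_i)-\mathcal E(f_i)+\epsilon\|\phi_i\|_1)\ge0$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ proves (3.4). ∎

**Lemma 3.3.** *Let $\{i_1,\dots,i_2\}$ be a cluster at $(x_0,y_0)$. For every $j$ in the cluster,*

$$\sum_{i=j}^{i_2}\mu_i(\mathcal Lf_i+1)\ge0 \tag{3.5}$$

*as a measure near $x_0$. Each member of the cluster is $C^{2,1}$ near $x_0$, its $\kappa_i'$ has bounded variation there, and*

$$\mathcal Lf_i=2\cos\theta_i\,(\cos\theta_i\,\kappa_i')'+\kappa_i^3-\alpha\kappa_i. \tag{3.6}$$

*Proof.* Raising $f_j,\dots,f_{i_2}$ by the same small function $\phi\ge0$, supported near $x_0$, preserves the order. Thus (3.4) gives (3.5). Taking differences in $j$ shows that each $\mathcal Lf_i$ is a measure, so $2M_i'-T_i$ has locally bounded variation.

As $T_i\in L^1$, the functions $M_i$ and $f_i''$ are continuous. Then $T_i$ is locally bounded, so $M_i$ and $f_i''$ are locally Lipschitz. Hence $T_i$ is locally Lipschitz, and $M_i'$ and $\kappa_i'$ have locally bounded variation. Finally, $\theta'=\kappa/\cos\theta$ gives

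$$2M'-T=2\kappa'\cos^2\theta+(\kappa^2-\alpha)\sin\theta,$$

whose derivative is (3.6). ∎

## 4. Curvature estimates and regularity analysis.

The bounds implicit in Lemma 3.3 deteriorate as $\mu_i\to0$. In this section, we prove estimates that survive this limit and then transfer them to $u$.

### 4.1. Estimates for stacks.

The first estimate uses the following observation. In a cluster, the curves of largest curvature lie on top, so their neighbors can only push them upward.

**Theorem 4.1.** *Every stack satisfies*

$$|\kappa_i(x)|\le\frac{21}{1-x^2-f_i(x)^2}\qquad\text{whenever }x^2+f_i(x)^2<1. \tag{4.1}$$

*Proof.* By the reflection $y\mapsto-y$, it suffices to bound $\kappa_i$ from above. Put $\zeta_i=1-x^2-f_i^2$. By Lemma 3.3, the function $\zeta_ie^{\theta_i^2}\kappa_i$ attains a maximum $H$ over all $i$ and all $x$ with $\zeta_i(x)\ge0$. Suppose that $H>21$ and that it is attained at the point $(x_0,y_0)$.

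The members of the cluster at this point are ordered and have the same value and slope at $x_0$. Hence $\kappa_i(x_0)$ is nondecreasing in $i$ on the cluster. The members which attain $H$ therefore form an upper segment $\mathcal B=\{j,\dots,i_2\}$, to which (3.5) applies.

For $i\in\mathcal B$ and $x$ near $x_0$, define

$$\psi_i=\log\zeta_i+\theta_i^2,\qquad X_i=He^{-\psi_i},\qquad w_i=X_i-\kappa_i.$$

Then $X_i\in C^{1,1}$, $w_i\ge0$ and $w_i(x_0)=0$, so $w_i'(x_0+)\ge0\ge w_i'(x_0-)$. By (3.6), the atom of $\mathcal Lf_i$ at $x_0$ is

$$-2\cos^2\theta_i(x_0)\,\big(w_i'(x_0+)-w_i'(x_0-)\big)\le0.$$

By (3.5), all these atoms vanish. Consequently $w_i'(x)\to0$ as $x\to x_0$. It follows that $\kappa_i'$, and hence $\partial_s^2X_i$, has a limit at $x_0$.

We compute at $x_0$ and omit the index. Here $|\theta|\le1/10$, $\kappa\ge\zeta\kappa\ge20$ and $\kappa_s=X_s=-\kappa\psi_s$. Since $|\zeta_s|\le2$ and $|\zeta_{ss}|\le2+2\kappa$, we have

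$$\frac{|\zeta_s|}\zeta\le0.1\kappa,\qquad\frac{|\zeta_{ss}|}\zeta\le0.11\kappa^2,\qquad|\psi_s|=\Big|\frac{\zeta_s}\zeta+2\theta\kappa\Big|\le0.3\kappa.$$

Therefore

$$\psi_{ss}-\psi_s^2=2\kappa^2+\frac{\zeta_{ss}}\zeta-\frac{\zeta_s^2}{\zeta^2}-2\theta\kappa\psi_s-\psi_s^2\ge(2-0.11-0.01-0.06-0.09)\kappa^2\ge\kappa^2.$$

Thus $X_{ss}=-\kappa(\psi_{ss}-\psi_s^2)\le-\kappa^3$, and

$$2X_{ss}+\kappa^3-\alpha\kappa+1\le1-\kappa^3<0. \tag{4.2}$$

Substituting $\kappa_i=X_i-w_i$ in the first term of (3.6) gives

$$\mathcal Lf_i+1=-2(\cos^2\theta_i\,w_i')'+(\cos^2\theta_i)'w_i'+2\partial_s^2X_i+\kappa_i^3-\alpha\kappa_i+1.$$

The second term on the right tends to zero at $x_0$. By (3.5) and (4.2), there is $c>0$ such that $\big(\sum_{\mathcal B}\mu_i\cos^2\theta_i\,w_i'\big)'\le-c$ near $x_0$. We integrate from $x_0$ and use $w_i(x)=o(x-x_0)$. For almost every $x>x_0$ close to $x_0$, we obtain

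$$\Big(\sum_{i\in\mathcal B}\mu_i\cos^2\theta_i\,w_i\Big)'\le-c(x-x_0)+o(x-x_0)<0.$$

This is a contradiction, because the sum is nonnegative and vanishes at $x_0$. ∎

We next estimate the oscillation of the curvature. Since (3.4) is homogeneous in the weights, we assume in the rest of this subsection that $\sum_i\mu_i\le1$. The letter $C$ denotes absolute constants. By Theorem 4.1, $|f_i''|\le C$ on the parts of the graphs inside $[-1/2,1/2]^2$.

A graph is called *central* if $|f_i(0)|\le1/4$. In that case $|f_i|\le0.3$ on $[-1/2,1/2]$. A *bundle* $\mathcal B$ is a set of consecutive central indices. Its weight and its mean moment are

$$h=\sum_{i\in\mathcal B}\mu_i,\qquad M_{\mathcal B}=\frac1h\sum_{i\in\mathcal B}\mu_iM_i.$$

**Lemma 4.2.** *The mean moment of a bundle of weight $h$ is Lipschitz on $[-1/4,1/4]$ with constant $C/h$.*

*Proof.* Fix a smooth function $\eta\ge0$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-0.3,0.3]$. Let $0\le\phi\in C_c^\infty(-1/2,1/2)$. Given $j$, take $\phi_i=\epsilon\phi\,\eta(f_i)$ for $i\ge j$ and $\phi_i=0$ otherwise. This preserves the order for small $\epsilon>0$. By (3.3), (3.4) and the bound on $f_i''$,

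$$\int(S_j\phi''+Y_j\phi'+C\phi)\,dx\ge0,\qquad S_j=2\sum_{i\ge j}\mu_iM_i\,\eta(f_i),$$

where $Y_j$ does not depend on $\phi$ and $|S_j|,|Y_j|\le C$. Hence $S_j-\int_0^xY_j+Cx^2$ is convex on $(-1/2,1/2)$ and bounded by an absolute constant. So $S_j$ is $C$-Lipschitz on $[-1/4,1/4]$. For $\mathcal B=\{i_1,\dots,i_2\}$ we have $2hM_{\mathcal B}=S_{i_1}-S_{i_2+1}$, where $S_{q+1}=0$. ∎

The next lemma will be applied to the gaps between neighboring graphs. Its estimate is linear in the gap, so it can be summed over any number of them.

**Lemma 4.3.** *Let $w\in H^2(-1,1)$ be nonnegative, and assume that $w''''\le0$ on $\{w>0\}$ in the sense of distributions. Then $|w''|\le C\|w\|_1$ almost everywhere on $(-1/2,1/2)$.*

*Proof.* We have $w''=0$ almost everywhere on $\{w=0\}$, and $w''$ is concave on each component of $\{w>0\}$. At an endpoint of a component that lies in $(-1,1)$, we have $w=w'=0$, so the one-sided limit of $w''$ is nonnegative. If both endpoints lay in $(-1,1)$, then $w$ would be convex on the component and zero at its ends, which is impossible.

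By symmetry, it remains to consider a component $(x_1,1)$ and a point $x\in(x_1,1)\cap(-1/2,1/2)$. Integrating $w''$ against fixed nonnegative bump functions, we find $x_2\in(0.5,0.6)$ and $x_3\in(0.8,0.9)$ at which $|w''|\le C\|w\|_1$. Concavity then gives $w''(x)\le C\|w\|_1$.

If $x_1>-1$, concavity also gives $w''(x)\ge\min\{0,w''(x_2)\}$. If $x_1=-1$, we find in the same way $x_4\in(-0.6,-0.5)$ with $|w''(x_4)|\le C\|w\|_1$, and then $w''(x)\ge\min\{w''(x_4),w''(x_2)\}$. ∎

**Lemma 4.4.** *Let $\mathcal B=\{i_1,\dots,i_2\}$ be a bundle of weight $h$, and let $\mathcal B'\subseteq\mathcal B$ be a bundle of weight at least $h/3$. Put $\omega=\int_{-1/4}^{1/4}(f_{i_2}-f_{i_1})\,dx$. Then*

$$|M_{\mathcal B}-M_{\mathcal B'}|\le C\Big(1+\frac\omega h\Big)h^{1/12}\qquad\text{on }[-1/8,1/8]. \tag{4.3}$$

*Proof.* Let $\rho=(\omega+h)^{1/4}$. If $\rho>1/8$, (4.3) follows from $|M_i|\le C$. Assume therefore that $\rho\le1/8$, and fix $|x_0|\le1/8$. Write $I_\sigma=(x_0-\sigma,x_0+\sigma)$ and $\nu_i=\mu_i/h$, and define

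$$[g]_\sigma^2=\frac1{2\sigma}\int_{I_\sigma}g^2dx,\qquad V(\sigma)^2=\sum_{i,j\in\mathcal B}\nu_i\nu_j\,[f_i''-f_j'']_\sigma^2.$$

We compare the bundle with the solution of a convex problem on $I_\varrho$, where $\varrho\in\{\rho,\rho/2\}$.

Let $w=f_i-f_j$ with $i,j\in\mathcal B$. Since $\|w\|_{L^1(I_\varrho)}\le\omega\le\rho^4$, interpolation gives

$$\sup_{I_\varrho}|w'|\le C\rho^2+C\rho[w'']_\varrho\le C\rho. \tag{4.4}$$

In particular, $|A(f_i')-A_0|\le C\rho$ on $I_\varrho$, where $A_0=A(f_{i_1}'(x_0))$. For $\phi\in H_0^2(I_\varrho)$ we can write

$$\mathcal E'(f_i)\phi=\int_{I_\varrho}(2A_0f_i''+Z_i)\phi''dx,\qquad Z_i=2(A(f_i')-A_0)f_i''-\int_{x_0}^xT_i.$$

From (4.4) and $|T_i-T_j|\le C(|w'|+|w''|)$ we get $[Z_i-Z_j]_\varrho\le C\rho[w'']_\varrho+C\rho^2$. Hence $Z=\sum_i\nu_iZ_i$ satisfies

$$\Big(\sum_i\nu_i[Z_i-Z]_\varrho^2\Big)^{1/2}\le C\big(\rho V(\varrho)+\rho^2\big). \tag{4.5}$$

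Let $(g_i)_{i\in\mathcal B}$ solve the strongly convex problem

$$\begin{aligned}&\min_g\ \sum_{i\in\mathcal B}\nu_i\int_{I_\varrho}\big(A_0(g_i'')^2+Zg_i''\big)dx\\&\ \text{s.t. }f_{i_1}\le g_{i_1}\le\dots\le g_{i_2}\le f_{i_2},\qquad\phi_i:=g_i-f_i\in H_0^2(I_\varrho).\end{aligned}$$

Since $(f_i)$ is feasible, $\sum_i\nu_i\int(2A_0g_i''+Z)\phi_i''\le0$. On the other hand, the $\phi_i$, extended by zero, are admissible in Lemma 3.2. Subtracting the two inequalities yields

$$2A_0\sum_i\nu_i\int(\phi_i'')^2\le\sum_i\nu_i\Big(\int(Z_i-Z)\phi_i''+\|\phi_i\|_1\Big).$$

With $\|\phi_i\|_1\le C\rho^2\|\phi_i''\|_1$ and (4.5), this gives

$$\Big(\sum_i\nu_i[\phi_i'']_\varrho^2\Big)^{1/2}\le C\big(\rho V(\varrho)+\rho^2\big). \tag{4.6}$$

On the open set $\{g_i<g_{i+1}\}$ we may raise $g_i$ or lower $g_{i+1}$. Hence

$$(2A_0g_{i+1}''+Z)''\le0\le(2A_0g_i''+Z)''$$

there, and the rescaled Lemma 4.3 applies to $g_{i+1}-g_i$. Summing over consecutive gaps, we obtain $|g_i''-g_j''|\le C\omega\rho^{-3}\le C\rho$ on $I_{\varrho/2}$ for all $i,j\in\mathcal B$. Together with (4.6), this shows that

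$$V(\sigma)\le C\rho+C(\rho/\sigma)^{1/2}\big(\rho V(\varrho)+\rho^2\big),\qquad0<\sigma\le\varrho/2.$$

We first take $\varrho=\rho$ and use $V(\rho)\le C$, which gives $V(\rho/2)\le C\rho$. We then take $\varrho=\rho/2$ and obtain

$$V(\sigma)\le C\rho+C\rho^{5/2}\sigma^{-1/2},\qquad0<\sigma\le\rho/4.$$

By (4.4), $|M_i-M_j|\le C|f_i''-f_j''|+C\rho$. So the mean of $|M_{\mathcal B}-M_{\mathcal B'}|$ over $I_\sigma$ is at most $C(V(\sigma)+\rho)$. Lemma 4.2 now gives

$$|M_{\mathcal B}(x_0)-M_{\mathcal B'}(x_0)|\le C\big(\rho+\rho^{5/2}\sigma^{-1/2}+\sigma/h\big).$$

The choice $\sigma=h^{13/12}\le\rho^4\le\rho/4$ proves (4.3). ∎

### 4.2. Regularity of level lines.

We now state the main theorem, in the original units. A *band* in a square $Q$ is a set $\{(x,y)\in Q:g^-(x)<y<g^+(x)\}$, where $g^-\equiv-\infty$ and $g^+\equiv+\infty$ are allowed. The finite functions among $g^\pm$ are its *bounding graphs*.

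**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $u$ be $\Lambda$-minimal, for example as in Lemma 2.2. Let $z_0\in\Omega$ and*

$$R=c\min\left\{\frac b{\Lambda|\Omega|},\ d(z_0)\right\}.$$

*In suitable Cartesian coordinates centered at $z_0$, there exist $\bar\tau\ge0$, a $1$-Lipschitz function $\ell:[0,\bar\tau]\to\mathbb R$, and functions $f_\tau\in C^{1,1}([-R,R])$, $0<\tau<\bar\tau$, nondecreasing in $\tau$, such that*

$$u(x,y)=\ell\big(|\{\tau:f_\tau(x)<y\}|\big)\qquad\text{a.e. in }Q=(-R,R)^2. \tag{4.7}$$

*Moreover, the following hold.*

(i) *Every graph $f_\tau$ satisfies $|f_\tau'|\le1/10$ and $|\kappa|\le3/R$.*

(ii) *For almost every $\tau$, $f_\tau\in C^{2,1/13}([-R,R])$.*

(iii) *For every $t\in\mathbb R$, the set $\{u>t\}\cap Q$ is, up to a null set, a union of at most $1+\Lambda|\Omega|/(aR)$ disjoint bands. Their bounding graphs are one-sided limits of the $f_\tau$ and satisfy the bounds in (i). For almost every $t$, they all belong to $C^{2,1/13}([-R,R])$.*

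*Proof.* Take $c=c_0/8$ and use the coordinates of section 3, so that $Q=(-1/8,1/8)^2$.

*Representation.* For each $k$, place intervals of lengths $\mu_i$ one after another, following the order of the central graphs of the stack. They fill an interval $[0,\bar\tau_k)$. Let $f^k_\tau=f_i$ when $\tau$ lies in the interval of $f_i$.

Let $\ell_k$ be the continuous function which, on that interval, passes linearly from the value of $v^n$ just below the strand to its value just above. If there are no central graphs, $\ell_k$ is the constant value of $v^n$ on $Q$, along a subsequence. The interval of a strand of $\partial E_j^n$ is mapped onto $[t_{j-1},t_j]$ with slope $\pm1$. By (3.2), $\ell_k$ takes each value other than the $t_j$ at most $N_0$ times.

Graphs that are not central do not meet $\bar Q$. Hence, as $n\to\infty$, $v^n$ converges in $L^1(Q)$ to $\ell_k(U_k)$, where $U_k(x,y)=|\{\tau:f_\tau^k(x)<y\}|$. By (2.6), $\ell_k(U_k)\to u$ in $L^1(Q)$ as $k\to\infty$.

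The numbers $\bar\tau_k$ are bounded, and therefore so are the values $\ell_k(0)$. By Theorem 4.1, the $f^k_\tau$ are bounded in $C^{1,1}([-1/4,1/4])$. We apply Helly's theorem at rational $x$ and the Arzelà–Ascoli theorem. Along a subsequence, $\bar\tau_k\to\bar\tau$, the $\ell_k$ (extended by constants) converge uniformly to some $\ell$, and

$$f_\tau^k\to f_\tau\ \text{ in }C^1([-1/4,1/4])\qquad\text{for every }\tau\in(0,\bar\tau).$$

For each $x$, the set $\{\tau:f_\tau(x)=y\}$ is null for all but countably many $y$. So $U_k\to U:=|\{\tau:f_\tau(x)<y\}|$ almost everywhere, which proves (4.7).

*Proof of (i).* For $|x|\le1/8$, (4.1) gives $|\kappa_i|\le24$ on central graphs. Since $\kappa=(\sin\theta)'$, this bound passes to the limit. In the original units it reads $24/r=3/R$.

*Proof of (ii).* The total weight of the stacks is bounded independently of $k$. Thus Lemmas 4.2 and 4.4 apply, after a fixed normalization of the weights, with constants independent of $k$.

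The function $\tau\mapsto\int_{-1/4}^{1/4}f_\tau\,dx$ is monotone, so it is differentiable outside a null set $\mathcal N$. Fix $\tau\notin\mathcal N$. There are $h_0>0$ and $C_\tau$ such that

$$\int_{-1/4}^{1/4}(f_{\tau+h}-f_\tau)\,dx\le C_\tau h,\qquad0<h\le h_0.$$

Moreover, $f_{\tau'}\to f_\tau$ in $C^1$ as $\tau'\to\tau$. Let $\mathcal A$ be a primitive of $A$, so that $M=(\mathcal A(f'))'$, and set

$$M^h=\frac d{dx}\left(\frac1h\int_\tau^{\tau+h}\mathcal A(f_{\tau'}')\,d\tau'\right).$$

Consider the bundle of the $k$-th stack whose intervals lie in $(\tau,\tau+h)$. As $\mu_i\le1/k$, its weight tends to $h$, and its mean moment tends to $M^h$ in the sense of distributions. Lemmas 4.2 and 4.4 therefore give, on $[-1/8,1/8]$ and with a larger $C_\tau$,

$$\operatorname{Lip}(M^h)\le C_\tau/h,\qquad|M^h-M^{h/2}|\le C_\tau h^{1/12}.$$

Along $h=2^{-j}h_0$, the functions $M^h$ thus converge uniformly. Their limit is $M_\tau=A(f_\tau')f_\tau''$, because $f_{\tau'}\to f_\tau$ in $C^1$. For these $h$,

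$$|M_\tau(x)-M_\tau(x')|\le C_\tau'\Big(h^{1/12}+\frac{|x-x'|}h\Big).$$

Taking $h$ comparable to $|x-x'|^{12/13}$ shows that $M_\tau$, and hence $f_\tau''$, belongs to $C^{0,1/13}$.

*Proof of (iii).* Suppose that $\{\ell>t\}$ has at least $p$ components. For $t'>t$ close to $t$ and large $k$, the function $\ell_k$ takes the value $t'$ at least $2(p-1)$ times. We may choose $t'$ different from the countably many levels $t_j$ of all the stacks. Hence $p\le1+N_0/2$.

If $(\tau_1,\tau_2)$ is a component, then up to a null set

$$\{\tau_1<U<\tau_2\}=\{f_{\tau_1+}(x)<y<f_{\tau_2-}(x)\}.$$

If a component contains $0$ or $\bar\tau$, the corresponding bound is infinite. Every endpoint that does not belong to its component satisfies $\ell=t$. Since $\ell$ is Lipschitz, $\ell(\mathcal N\cup\{0,\bar\tau\})$ is a null set. For $t$ outside this set, all bounding graphs are functions $f_\tau$ with $\tau\notin\mathcal N$, and the proof of (ii) applies to them. ∎

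Lemma 2.2(a) and Theorem 4.5 give the bound (1.2). The next corollary concerns the normal field, which is the auxiliary variable in [3, 13, 15].

**Corollary 4.6.** *In the setting of Theorem 4.5, there is a unit vector field $p\in C^{0,1/2}(\frac12Q;\mathbb R^2)$ such that $|\nabla\cdot p|\le4/R$ in the sense of distributions and $Du/|Du|\in\{p,-p\}$ at $|Du|$-almost every point of $\frac12Q$.*

*Proof.* We may assume $\bar\tau>0$. The closure of $\{f_\tau\}$ in $C^1$ is compact and totally ordered, and we index it by the mean value $\sigma$ of its members. We fill the gaps in the range of $\sigma$ by linear interpolation and extend the family at both ends by vertical translation. This gives a continuous nondecreasing family $g(\cdot,\sigma)$ whose graphs cover $Q$, with $|g_{xx}|\le4/R$.

The difference $w\ge0$ of two members has $|w''|\le8/R$. By Taylor's formula, $|w'|\le C(\sqrt{w/R}+w/R)$ for $|x|\le R/2$. Hence the upward unit normal $p$ of the graphs is well defined and $C^{0,1/2}$ on $\frac12Q$.

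Mollifying $g$ in both variables and adding $\epsilon\sigma$ produces smooth foliations. Their normals converge uniformly to $p$. The divergence of each normal field is minus the curvature of the leaves, so it is bounded by $4/R$. The last assertion follows from Theorem 4.5(iii) and the coarea formula. ∎

## 5. An example.

In this section, we show that the curvature bound in Theorem 4.5 cannot be replaced by a uniform modulus of continuity. The idea is to pinch a faint edge between two strong ones.

Let $a=b=1$ and let $\Omega$ be a torus of side $L>8\pi$. Every closed curve in $\Omega$ has energy at least $4\pi$. For contractible curves this follows from $1+\kappa^2\ge2|\kappa|$, and the other curves have length at least $L$. Let $\bar W$ be the relaxation of $W$ under $L^1$ convergence of sets.

Let $B^\pm$ be the open unit discs centered at $(0,\pm1)$. We use polar coordinates about $(0,2)$, with the angle $\vartheta\in[-\pi,\pi]$ measured from the downward direction. Let $E_*$ be the domain with radial function

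$$P_*(\vartheta)=2+\eta\max\{\vartheta,0\}^2\psi(\vartheta),$$

where $0\le\psi\in C_c^\infty(-1,1)$ equals $1$ near $0$. We fix $\eta>0$ so small that $E_*$ is convex and its boundary energy $W_*$ is less than $8\pi$. This is possible because $W_*=5\pi$ for $\eta=0$. Then $B^+\subset E_*\subset\Omega\setminus B^-$, and the curvature of $\partial E_*$ jumps at the origin.

**Lemma 5.1.** *For all sufficiently large $\Lambda$, if*

$$B^+\subseteq E\subseteq\Omega\setminus B^-\quad\text{and}\quad\bar W(E)+\Lambda|E\triangle E_*|\le W_*, \tag{5.1}$$

*then $E=E_*$. Here sets are identified up to null sets.*

*Proof.* Otherwise there are $\Lambda_n\to\infty$ and sets $E_n\ne E_*$ satisfying (5.1). Then $E_n\to E_*$ in $L^1$.

A regular set of energy less than $8\pi$ has at most one boundary curve, whose length lies between $\pi/2$ and $8\pi$. We take weak $H^2$ limits of constant speed parametrizations. For large $n$, this gives a closed curve $\gamma_n$ of energy at most $\bar W(E_n)$ whose image contains $\operatorname{supp}D\chi_{E_n}$. Along a subsequence, $\gamma_n$ converges weakly in $H^2$ and strongly in $C^1$ to a curve $\gamma$ of energy at most $W_*$ whose image contains $\partial E_*$.

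At almost every parameter where $\gamma$ lies on $\partial E_*$, the two curves have the same squared curvature. This part of $\gamma$ already has energy at least $W_*$. Therefore $\gamma$ runs exactly once around $\partial E_*$.

For large $n$, $\gamma_n$ is thus a polar graph $P_*+h_n$ bounding $E_n$, with $h_n\in H^2$ and $h_n\to0$ in $C^1$. The inclusions in (5.1) force $h_n(0)=h_n'(0)=0$.

The energy density of a polar graph $P$ is a quadratic polynomial in $P''$. Its coefficients are smooth in $(P,P')$, and the leading one is positive. As $P_*''$ is bounded, Taylor's formula and Young's inequality give

$$\bar W(E_n)-W_*\ge W'(P_*)h_n+c\|h_n''\|_2^2-C\|h_n\|_{H^1}^2,$$

with $c,C>0$ depending only on $E_*$. The function $P_*$ is smooth up to $\vartheta=0$ from either side, and $h_n(0)=h_n'(0)=0$. Integration by parts therefore gives $|W'(P_*)h_n|\le C\|h_n\|_1$. By interpolation, $C\|h_n\|_{H^1}^2\le c\|h_n''\|_2^2+C'\|h_n\|_1^2$. Hence $\bar W(E_n)\ge W_*-C''|E_n\triangle E_*|$, which contradicts (5.1) once $\Lambda_n>C''$. ∎

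Fix such a $\Lambda\ge5$. For $0<m<1$, consider the problem

$$\min_u\ \bar F(u)+\Lambda\|u-u_0^m\|_1,\quad\text{where }u_0^m=\chi_{\Omega\setminus B^-}+m\chi_{E_*}+\chi_{B^+}. \tag{5.2}$$

It has a global minimizer $u^m$ by compactness in $BV$. By Lemma 2.2(c), Theorem 4.5 applies to $u^m$ at the origin, with $R$ independent of $m$.

**Theorem 5.2.** *For each $m$ there is a set $\mathcal T_m\subset(1,1+m)$ of positive measure with the following property. For any $m_n\to0$ and $t_n\in\mathcal T_{m_n}$, the second derivatives of the bounding graphs of $\{u^{m_n}>t_n\}$, given by Theorem 4.5(iii) at the origin, do not form an equicontinuous family.*

*Proof.* We decompose the energy by levels, as Chan and Esedoğlu [9] did for total variation. Let $E_t=\{u^m>t\}$ and $D_t=\{u_0^m>t\}$. Shrinking the discs slightly and smoothing $\partial E_*$ shows that $\bar F(u_0^m)\le8\pi+mW_*$. By minimality, the coarea formula and Fatou's lemma,

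$$\int_0^{2+m}\big(\bar W(E_t)+\Lambda|E_t\triangle D_t|\big)dt\le8\pi+mW_*.$$

For $t$ in $\Sigma=(0,1)\cup(1+m,2+m)$, the integrand is at least $4\pi+|E_t\triangle D_t|$. Indeed, either $\bar W(E_t)\ge4\pi$, or $E_t$ is empty or full, in which case $|E_t\triangle D_t|\ge\pi$. Therefore

$$\int_\Sigma|E_t\triangle D_t|\,dt+\int_1^{1+m}\big(\bar W(E_t)+\Lambda|E_t\triangle E_*|\big)dt\le mW_*.$$

Let $\mathcal T_m$ be the set of $t\in(1,1+m)$ with $\bar W(E_t)+\Lambda|E_t\triangle E_*|\le W_*$. It has positive measure. Since the sets $E_t$ are nested, every $t\in\mathcal T_m$ also satisfies

$$|B^+\setminus E_t|+|B^-\cap E_t|\le mW_*.$$

The sets $\{u^{m_n}>t_n\}$ have bounded perimeter, and each of their $L^1$ accumulation points satisfies (5.1). By Lemma 5.1, they converge to $E_*$.

Suppose that the second derivatives are equicontinuous. Along a subsequence, the frames converge, the number of bands is constant, and the bounding graphs that meet the square converge in $C^2$. Near the origin we then have

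$$\chi_{E_*}=\text{const}+\sum_i\pm\chi_{\{y>g_i(x)\}},$$

with finitely many $C^2$ graphs $g_i$ through the origin. Integrating in $y$ shows that $\partial E_*$ is a $C^2$ graph there. This contradicts the jump of its curvature. ∎

**Remark 5.3.** For problem (5.2), the formal Euler–Lagrange equation implies $|2\kappa_{ss}+\kappa^3-\kappa|\le\Lambda$ on each level line. Together with the curvature bound, this would make $\kappa$ uniformly Lipschitz. Hence, for all small $m$ and every level in $\mathcal T_m$, some bounding graph of the global minimizer $u^m$ violates that equation. Contact between level lines therefore cannot be ignored.

## 6. Conclusion.

In this paper, we proved interior regularity for $\Lambda$-minimal functions of the relaxed planar elastica energy. These include the stationary points of the denoising, inpainting and deblurring models in Lemma 2.2. After discretizing the grey levels, we derived optimality conditions for elastic curves in contact and a curvature bound independent of their number and weights (Theorem 4.1). It follows that every level set is locally bounded by finitely many uniformly $C^{1,1}$ graphs, and almost every level set by $C^{2,1/13}$ graphs (Theorem 4.5). Within the $\Lambda$-minimal class, no uniform modulus of continuity of the curvature is possible (Theorem 5.2).

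We do not claim that the exponent $1/13$, or the dependence of (1.2) on $\lambda|\Omega|/b$, is optimal. Regularity up to $\partial\Omega$ and analogous estimates on a pixel grid are not treated here.
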